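\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Complex}{\mathbb C}
\newcommand{\ww}{\textup{w}}
\newcommand{\ii}{\textup{i}}
\newcommand{\pset}{\mathcal{B}(P,\eps,\ww)}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the distance from a simple eigenvalue of a matrix polynomial
to multiplicity: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Papathanasiou and Psarrakos that
bounds, in terms of the condition number of a simple eigenvalue, the
distance from a matrix polynomial with nonsingular leading coefficient to
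the matrix polynomials for which this eigenvalue is multiple. The proof
uses one rank-one perturbation and Pythagoras' theorem. It applies to every
simple eigenvalue of such an $n\times n$ polynomial with $n\ge2$, whether
or not the derivative is invertible there, and it yields a smaller bound,
which is attained by a family of $2\times2$ quadratics. The same authors'
eigenvector-free expression for the condition number is also recovered in a
few lines.
\end{abstract}

% -------------------------------------------------------
\section{Introduction}

The condition number of a simple eigenvalue measures how fast the
eigenvalue can move when the data are perturbed. A basic principle of
matrix perturbation theory says that a large condition number signals a
nearby problem with a multiple eigenvalue.

For matrices, quantitative forms of this principle were obtained by Ruhe
\cite{Ruhe} in 1970 and by Wilkinson \cite{Wil72} in 1972; later
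developments are surveyed in \cite[Section 8]{NP}. For matrix polynomials,
the distance to a prescribed multiple eigenvalue has been studied through
singular values of block matrices \cite{KM,PP08}. In 2009, Papathanasiou
and Psarrakos \cite[Theorem 4]{PP} carried Wilkinson's argument over to a
matrix polynomial $P(\la)$ with nonsingular leading coefficient. Let
$\la_0$ be a simple eigenvalue with condition number $k(P,\la_0)$ and unit
right and left eigenvectors $x_0$ and $y_0$. Assuming that $P'(\la_0)$ is
invertible and that $[P'(\la_0)]^*y_0$ is not parallel to $x_0$, they
proved that the distance to multiplicity satisfies
\begin{equation}\label{eq:old}
 \dist(P,\la_0)\,\le\,
 \frac{c(P'(\la_0))\,\|P(\la_0)\|}
 {k(P,\la_0)\left(\|y_0^*P'(\la_0)\|^2-|y_0^*P'(\la_0)x_0|^2\right)^{1/2}},
\end{equation}
where $c(A)=\|A\|\,\|A^{-1}\|$. Their proof, the only one we know of, keeps
$x_0$ fixed. It applies Wilkinson's construction to the auxiliary matrix
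$[P'(\la_0)]^{-1}P(\la_0)$, transfers the perturbation back to $P(\la)$,
and then distinguishes two cases according to the geometric multiplicity,
building a Jordan chain in one of them.

In this article, we move $x_0$ instead. We turn it until it is orthogonal
to $[P'(\la_0)]^*y_0$, and make the new vector an eigenvector by
subtracting its residual. No inverse, Jordan chain or case distinction is
needed, and for $n\times n$ polynomials with $n\ge2$ we obtain
(\ref{eq:old}) without the factor $c(P'(\la_0))$ and without the subtracted
term. Section \ref{sec:prelim} fixes the notation. Section
\ref{sec:distance} contains the proof and two examples. In Section
\ref{sec:adj}, the determinant expansion used in that proof also gives the
expression for $k(P,\la_0)$ in \cite[Theorem 8]{PP}. The results of
\cite{PP} on pseudospectra and on an Elsner-like bound are independent of
these two theorems and are not discussed here.

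% -------------------------------------------------------
\section{Preliminaries on matrix polynomials}\label{sec:prelim}

We keep the notation of \cite{PP}. Throughout, $\|\cdot\|$ is the euclidean
norm of a vector or the spectral norm of a matrix, and
\begin{equation}\label{eq:P}
 P(\la)\,=\,A_m\la^m+\cdots+A_1\la+A_0\,;\qquad
 A_j\in\Complex^{n\times n},\quad m\ge1,\quad \det A_m\ne0 .
\end{equation}
The \textit{eigenvalues} of $P(\la)$ are the $nm$ zeros of $\det P(\la)$.
An eigenvalue $\la_0$ is \textit{multiple} if $(\la-\la_0)^2$ divides the
determinant, and \textit{simple} otherwise. Its \textit{right} and
\textit{left eigenvectors} are the nonzero solutions of $P(\la_0)x=0$ and
$y^*P(\la_0)=0$. The same terms are used for perturbations of $P(\la)$.

\subsection{Weighted perturbations}

Fix weights $\ww=\{w_0,w_1,\dots,w_m\}$ with $w_0>0$ and all $w_j\ge0$, and
put $w(\la)=\sum_{j=0}^m w_j\la^j$. For $\eps>0$, let
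\[
 \pset\,=\,\Big\{P(\la)+\sum_{j=0}^m\Delta_j\la^j:\;
 \|\Delta_j\|\le\eps\,w_j,\; j=0,1,\dots,m\Big\}.
\]
The \textit{distance to multiplicity} $\dist(P,\la_0)$ is the infimum of
those $\eps>0$ for which $\la_0$ is a multiple eigenvalue of some member of
$\pset$.

\subsection{Condition number of a simple eigenvalue}

If $\la_0$ is a simple eigenvalue of $P(\la)$ with unit right and left
eigenvectors $x_0$ and $y_0$, its \textit{condition number} is
\begin{equation}\label{eq:k}
 k(P,\la_0)\,=\,\frac{w(|\la_0|)}{|y_0^*P'(\la_0)x_0|}\,.
\end{equation}
The denominator is nonzero by Proposition \ref{prop:criterion} below. Up to
normalization, this is the formula of Tisseur \cite[Theorem 5]{Tis} for the
first-order sensitivity of $\la_0$ to the above perturbations.

% -------------------------------------------------------
\section{Distance from a simple eigenvalue to multiplicity}
\label{sec:distance}

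We start with a standard test for multiplicity (see
\cite[Theorem 3.2]{ACL} and \cite[Proposition 16]{BLP}), and include its
proof so that the argument is self-contained.

\begin{proposition}\label{prop:criterion}
Let $Q(\la)$ be any $n\times n$ matrix polynomial, and let $x,y$ be unit
vectors with $Q(\la_0)x=0$ and $y^*Q(\la_0)=0$. If $y^*Q'(\la_0)x=0$, then
$\la_0$ is a multiple eigenvalue of $Q(\la)$.
\end{proposition}

\begin{proof}
Let $U$ and $V$ be unitary matrices with first columns $y$ and $x$. The
first row and the first column of $U^*Q(\la_0)V$ vanish; call the remaining
block $B$. Then, as $t\to0$,
\begin{equation}\label{eq:det}
\begin{split}
 \det\big(U^*Q(\la_0+t)V\big)
 &=\det\begin{bmatrix} t\,y^*Q'(\la_0)x+O(t^2) & O(t)\\
                       O(t) & B+O(t)\end{bmatrix}\\
 &= t\,\big(y^*Q'(\la_0)x\big)\det B+O(t^2).
\end{split}
\end{equation}
If $y^*Q'(\la_0)x=0$, this gives $\det Q(\la_0+t)=O(t^2)$.
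\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $P(\la)$ be as in (\ref{eq:P}) with $n\ge2$, and let $\la_0$ be a
simple eigenvalue with unit right and left eigenvectors $x_0$ and $y_0$.
Then
\begin{equation}\label{eq:new}
 \dist(P,\la_0)\,\le\,\frac{\|P(\la_0)\|}{k(P,\la_0)\,\|y_0^*P'(\la_0)\|}\,.
\end{equation}
\end{theorem}

\begin{proof}
Put $v=[P'(\la_0)]^*y_0$, which is nonzero by Proposition
\ref{prop:criterion}, and let $\eps$ be the right-hand side of
(\ref{eq:new}). In a two-dimensional subspace containing $x_0$ and $v$,
choose a unit vector $z$ orthogonal to $v$. Since $z$ and $v/\|v\|$ form an
orthonormal basis of this subspace,
\[
 \|z-(x_0^*z)x_0\|^2\,=\,1-|z^*x_0|^2\,=\,\frac{|v^*x_0|^2}{\|v\|^2}\,.
\]
As $P(\la_0)x_0=0$, this and (\ref{eq:k}) give
\begin{equation}\label{eq:residual}
 \|P(\la_0)z\|\,\le\,\|P(\la_0)\|\,\frac{|v^*x_0|}{\|v\|}
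 \,=\,\eps\,w(|\la_0|).
\end{equation}
Write $\la_0=|\la_0|e^{\ii\theta}$ with $\theta$ real, and set
\begin{equation}\label{eq:Q}
 Q(\la)\,=\,P(\la)-\frac{w(e^{-\ii\theta}\la)}{w(|\la_0|)}\,P(\la_0)\,zz^* .
\end{equation}
The coefficient of $\la^j$ has changed by a matrix of norm
$w_j\|P(\la_0)z\|/w(|\la_0|)\le\eps w_j$, so $Q(\la)\in\pset$. We have
$Q(\la_0)=P(\la_0)(I-zz^*)$, and $y_0^*Q(\la)=y_0^*P(\la)$ for all $\la$
because $y_0^*P(\la_0)=0$. Hence
\begin{equation}\label{eq:three}
 Q(\la_0)z=0,\qquad y_0^*Q(\la_0)=0,\qquad y_0^*Q'(\la_0)z=v^*z=0 ,
\end{equation}
and $\la_0$ is a multiple eigenvalue of $Q(\la)$ by Proposition
\ref{prop:criterion}.
\end{proof}

\begin{corollary}[{\cite[Theorem 4]{PP}}]
Let $P(\la)$ be as in (\ref{eq:P}), and let $\la_0$ be a simple eigenvalue
with unit right and left eigenvectors $x_0$ and $y_0$. If $P'(\la_0)$ is
invertible and $[P'(\la_0)]^*y_0$ is not parallel to $x_0$, then
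(\ref{eq:old}) holds.
\end{corollary}

\begin{proof}
The last hypothesis forces $n\ge2$ and makes the square root in
(\ref{eq:old}) positive. This root is at most $\|y_0^*P'(\la_0)\|$, and
$c(P'(\la_0))\ge1$. Thus (\ref{eq:new}) implies (\ref{eq:old}).
\end{proof}

The form of (\ref{eq:Q}) is not new. It is the perturbation that realizes
the backward error of the approximate eigenpair $(\la_0,z)$ in \cite{Tis},
and \cite{PP} distributes its perturbation over the coefficients in the
same way. Rank-one perturbations built from singular vectors are combined
with the test of Proposition \ref{prop:criterion} in \cite{AB} for matrices
and in \cite{BLP} for matrix polynomials. What we add is the choice of $z$
and the estimate (\ref{eq:residual}). Since the range of the perturbation
lies in that of $P(\la_0)$, the whole row $y_0^*P(\la)$ is preserved, and
the test is then immediate.

As in \cite{PP}, the definition of $\dist(P,\la_0)$ does not require the
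perturbed polynomial to have a nonsingular leading coefficient. Theorem
\ref{thm:main} remains true if this is required. If $w_m=0$, the leading
coefficient of (\ref{eq:Q}) is $A_m$. If $w_m>0$, take a unitary matrix $G$
with $y_0^*Gz=0$ and add $t(\la^m-\la_0^m)G$ to $Q(\la)$. This preserves
(\ref{eq:three}), increases $\eps$ by $O(t)$, and makes the leading
coefficient nonsingular for all small $t>0$.

\medskip

To see that equality can occur in (\ref{eq:new}), let $0<a<1$ and
$b=\sqrt{1-a^2}$, and consider
\[
 P(\la)\,=\,\begin{bmatrix}\la^2+a\la & b\la\\ 0 & \la^2+\eta\la+1\end{bmatrix},
 \qquad \ww=\{1,0,0\}.
\]
The eigenvalue $\la_0=0$ is simple, with $x_0=y_0=[\,1\;\,0\,]^T$,
$k(P,0)=1/a$ and $\|P(0)\|=\|y_0^*P'(0)\|=1$. Theorem \ref{thm:main} gives
$\dist(P,0)\le a$ for every $\eta$. For $\eta=0$ and a constant matrix
$E=[e_{ij}]$, the coefficient of $\la$ in $\det(P(\la)+E)$ is
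$a(1+e_{22})-b\,e_{21}$. If it vanishes, then
$a=|b\,e_{21}-a\,e_{22}|\le\|E\|$. So $\dist(P,0)=a$ when $\eta=0$. For
$\eta\ne0$, the bound (\ref{eq:old}) applies, but it tends to infinity as
$\eta\to0$ because $c(P'(0))\ge1/|\eta|$.

For a numerical illustration, we take the example of \cite[Section 4]{PP},
\[
 P(\la)\,=\,I\la^2+
 \begin{bmatrix}1&0&2\\0&0&0.25\\0&0&-0.5\end{bmatrix}\la+
 \begin{bmatrix}0&0&8\\0&25&-\ii\\0&0&15.25\end{bmatrix},
\]
with $w_j=\|A_j\|$ and $\la_0=-1$. Here $x_0=[\,1\;\,0\;\,0\,]^T$, and the
vectors $y_0$, $v$ and $z$ are multiples of $[\,67\;\,0\;\,{-24}\,]^T$,
$[\,{-67}\;\,0\;\,194\,]^T$ and $[\,194\;\,0\;\,67\,]^T$, respectively.
Since $w(1)\cong28.3298$ and $\|P(-1)\|\cong26.0383$, Theorem
\ref{thm:main} gives $\dist(P,-1)\le0.3001$. The actual size
$\|P(-1)z\|/w(1)$ of the perturbation (\ref{eq:Q}) gives
$\dist(P,-1)\le0.2054$. The estimate reported in \cite{PP} is $0.4991$.

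% -------------------------------------------------------
\section{The condition number without eigenvectors}\label{sec:adj}

The next formula is due to Smith \cite{Smith} for matrices. It was extended
to matrix polynomials in \cite{PP} by way of the companion matrix, and to
nonlinear eigenproblems in \cite{AA}. Relating eigenvectors and adjugates
through the derivative of a determinant is a well-known device (see
\cite{CZ}), and we claim no novelty for it. We record the proof because
(\ref{eq:det}) already contains nearly all of it.

\begin{theorem}[{\cite[Theorem 8]{PP}}]\label{thm:adj}
Let $P(\la)$ be as in (\ref{eq:P}), with eigenvalues
$\la_1,\dots,\la_{nm}$ repeated according to their algebraic
multiplicities. If $\la_i$ is simple, then
\[
 k(P,\la_i)\,=\,
 \frac{w(|\la_i|)\,\|\adj(P(\la_i))\|}
      {|\det A_m|\,\prod_{j\ne i}|\la_j-\la_i|}\,.
\]
\end{theorem}

\begin{proof}
The expansion (\ref{eq:det}) does not use the hypothesis
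$y^*Q'(\la_0)x=0$, so it applies to $P(\la)$ at $\la_i$, with unit
eigenvectors $x_i$ and $y_i$. (For $n=1$, both $\det B$ and the adjugate
are $1$ by convention.) Comparing it with
$\det P(\la)=\det A_m\prod_j(\la-\la_j)$, we get
\[
 |\det A_m|\,\prod_{j\ne i}|\la_j-\la_i|\,=\,|y_i^*P'(\la_i)x_i|\,|\det B| .
\]
Moreover,
\[
 \adj(V)\,\adj(P(\la_i))\,\adj(U^*)
 \,=\,\adj\begin{bmatrix}0&0\\0&B\end{bmatrix}
 \,=\,\diag\{\det B,0,\dots,0\}.
\]
The adjugate of a unitary matrix is unitary, so
$|\det B|=\|\adj(P(\la_i))\|$. Substitution in (\ref{eq:k}) completes the
proof.
\end{proof}

Combining Theorems \ref{thm:main} and \ref{thm:adj} sharpens the distance
bound of \cite[Corollary 9]{PP}.

\begin{corollary}
In the setting of Theorem \ref{thm:adj}, let $n\ge2$ and let $y_i$ be a
unit left eigenvector for the simple eigenvalue $\la_i$. Then
\[
 \dist(P,\la_i)\,\le\,
 \frac{\|P(\la_i)\|\,|\det A_m|}
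      {w(|\la_i|)\,\|\adj(P(\la_i))\|\,\|y_i^*P'(\la_i)\|}\,
 \prod_{j\ne i}|\la_j-\la_i| .
\]
\end{corollary}

% -------------------------------------------------------
\end{document}
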